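# HOW TWO VANISHING FIBERS FORCE TWO-FACTOR PARAFAC DEGENERACY FOR REAL RANK-3 DATA WITH A 2×2×2 CORE

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the degeneracy theorem of Kruskal, Harshman, and Lundy. Suppose a real array of rank 3 is fitted perfectly by 3-mode factor analysis with a $2\times2\times2$ core. Theorem 1 shows that (1) it has no least-squares two-factor PARAFAC solution, and that as the error tends to its infimum, (2) both factors grow without bound and (3) they become proportional in every mode, with opposite overall signs. The original statement also asserts that the rescaled loading matrices converge, which is not true of every sequence. Theorem 2 and its corollaries show that they converge, up to signs and order of the factors, exactly when the fitted arrays do, and that this happens for almost all such data.

## 1. INTRODUCTION

Kruskal, Harshman, and Lundy (1989, Theorem 1) explained how data that satisfy the 3-mode factor analysis (3-MFA) model with a $2\times2\times2$ core can produce degenerate PARAFAC solutions. They did not print a proof. The difficult part of their theorem is that such data, if of rank 3, have no best two-factor fit.

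One special array was treated by ten Berge, Kiers, and de Leeuw (1988). The first proof for all $2\times2\times2$ arrays of rank 3 is due to de Silva and Lim (2008, Theorem 8.1). It uses the classification of these arrays into eight orbits, and the hyperdeterminant. Brown, Kileel, and Kolda (2025, Theorem 6.13) give a geometric proof in the same setting. Katz (2022) avoids the hyperdeterminant, but still needs three arguments: one for a supposed best fit of rank below 2, one using tangent spaces for a fit whose loading matrices all have full rank, and one using perturbations for the remaining fits.

The proof below treats all fits at once. A two-factor array has a vanishing fiber in suitable orthonormal coordinates, and for a best fit the whole residual must lie on that fiber. Interchanging the two factors gives another such fiber. The two fibers must therefore coincide, and this forces the data to have rank at most 2. The argument uses no classification, derivatives, or determinants, and it applies directly to $I\times J\times K$ arrays.

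The closest earlier work describes the limits of two-factor arrays by triangular slices, that is, by one vanishing fiber: see Stegeman and De Lathauwer (2009), Rocci and Giordani (2010), and Stegeman and Friedland (2017, Lemma 3.1). Inequality (4) below and the value of the infimum in Theorem 2 restate that description, though we prove them from scratch. Stegeman and Friedland (Theorem 4.1) go on to examine an optimum of rank 2 through first-order conditions and three cases. Our contribution is to replace such analysis by the comparison of two fibers. A lower bound that is approached but not attained is also used, for a particular array, by Yarotsky, Golikov, and Gusev (2026, Appendix A6.3). The passage from nonexistence to divergence and proportionality is essentially that of Krijnen, Dijkstra, and Stegeman (2008), and is included in full.

## 2. PRELIMINARIES

*Notation:* All arrays are real, and $\|\cdot\|^2$ is the sum of squared elements. A *triad* $x\otimes y\otimes z$ is the array with elements $x_iy_jz_k$. The inner product of two triads is the product of the three inner products of their vectors, and a nonzero triad determines its vectors up to scale. The *rank* of an array is the least number of triads that sum to it.

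A two-factor PARAFAC solution for an $I\times J\times K$ array $X$ consists of loading matrices $a,b,c$ with two columns each. Marking columns by superscripts, we write its *fitted array* and its error as

$$Y=a^1\otimes b^1\otimes c^1+a^2\otimes b^2\otimes c^2,\qquad Q=\|X-Y\|^2 .$$

A sequence $(a_n,b_n,c_n)$ is *minimizing* if its errors tend to $\inf Q$. Its fitted arrays $X^{(n)}$ are then bounded. We write $a_n',b_n',c_n'$ for the loading matrices with their columns rescaled to length 1.

If $X$ has a perfect 3-MFA solution with a $2\times2\times2$ core, then $X$ lies in $U\otimes V\otimes W$, where $U,V,W$ are the column spaces of the three 3-MFA loading matrices. When $\operatorname{rank}(X)\ge3$, these spaces are planes. Otherwise $X$ would be the outer product of a vector and a matrix of rank at most 2.

For any $I\times J\times K$ array $E$, let $E(u,v)$ be the vector with elements $\sum_{ij}u_iv_jE_{ijk}$. When $u$ and $v$ are unit vectors, this is a fiber of $E$ in rotated coordinates, and expanding the last square below gives

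$$\|E\|^2=\|E(u,v)\|^2+\|E-u\otimes v\otimes E(u,v)\|^2. \tag{1}$$

Given unit vectors $u\in U$ and $v\in V$, complete them to orthonormal bases $u,\bar u$ of $U$ and $v,\bar v$ of $V$. Then

$$X=u\otimes v\otimes w+u\otimes\bar v\otimes p+\bar u\otimes v\otimes q+\bar u\otimes\bar v\otimes r, \tag{2}$$

where the fibers $w=X(u,v)$, $p=X(u,\bar v)$, $q=X(\bar u,v)$, $r=X(\bar u,\bar v)$ lie in $W$.

## 3. PARAFAC DEGENERACIES: A PROOF BY TWO FIBERS

> *Theorem 1:* Let $X$ be a real $I\times J\times K$ array of rank at least 3 that has a perfect 3-MFA solution with a $2\times2\times2$ core. Consider its two-factor PARAFAC solutions.
>
> (a) The infimum of $Q$ is not attained.
>
> (b) In every minimizing sequence, the norms of both triads tend to infinity. So does the largest absolute value of an element of $a_n,b_n,c_n$.
>
> (c) In every minimizing sequence, the triples $(a_n',b_n',c_n')$ are defined for large $n$, and every limit point $(a',b',c')$ of this bounded sequence has the following form. The second columns of $a',b',c'$ are $\lambda_a,\lambda_b,\lambda_c$ times their first columns, where each $\lambda$ is $\pm1$ and $\lambda_a\lambda_b\lambda_c=-1$.

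The original statement also assumes that the core has rank 3. This gives $\operatorname{rank}(X)=3$, since loading matrices carry triads to triads, but we do not need it.

The original part (c) speaks of a limit where we speak of limit points. Read literally, that cannot hold: negating the first columns of $a_n$ and $b_n$ for odd $n$ leaves the fit unchanged and turns a convergent $a_n'$ into a divergent one. Section 4 determines exactly when a limit exists once such trivial changes are allowed for. It also proves the remark in the original part (b) that the fitted arrays can converge and typically do.

*Proof of (a):* We first show that all of $X$ except any one fiber can be fitted arbitrarily well. If $p,q$ in (2) form a basis of $W$, write $r=\alpha p+\beta q$. The last three terms of (2) then add up to the two-factor array

$$(u+\alpha\bar u)\otimes\bar v\otimes p+\bar u\otimes(v+\beta\bar v)\otimes q. \tag{3}$$

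Every pair of vectors in the plane $W$ is a limit of bases, so $X-u\otimes v\otimes w$ is always a limit of two-factor arrays. Hence

$$\inf Q\le\|X(u,v)\|^2\qquad\text{for all unit } u\in U,\ v\in V. \tag{4}$$

Now suppose that $Y=a^1\otimes b^1\otimes c^1+a^2\otimes b^2\otimes c^2$ attains the infimum. The residual $E=X-Y$ is nonzero because $\operatorname{rank}(X)\ge3$. Since $U$ and $V$ are planes, we can choose unit vectors $u,u^*\in U$ and $v,v^*\in V$ with

$$u\perp a^1,\quad v\perp b^2,\qquad\qquad u^*\perp a^2,\quad v^*\perp b^1 .$$

Then $Y(u,v)=0$, so (4) gives $\|E\|\le\|X(u,v)\|=\|E(u,v)\|$. The same holds for $(u^*,v^*)$. By (1),

$$E=u\otimes v\otimes E(u,v)=u^*\otimes v^*\otimes E(u^*,v^*).$$

As $E\neq0$, it follows that $u^*=\pm u$ and $v^*=\pm v$. Thus $u$ is orthogonal to both columns of $a$, and $v$ to both columns of $b$. So $Y$ vanishes at $(u,\bar v)$ and at $(\bar u,v)$, and by the last display so does $E$. Since $X=Y+E$, we have $p=q=0$ in (2). This makes $X$ a sum of two triads, a contradiction.

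*Proof of (b):* Let $s_n,t_n$ be the norms of the two triads. Their difference is at most $\|X^{(n)}\|$ in absolute value, so it is bounded. If either fails to tend to infinity, both are bounded along a subsequence. Rewrite each triad using three vectors of equal length. The loadings are then bounded along that subsequence, and any limit point of them attains the infimum, contrary to (a). Since $s_n$ is a product of three column lengths, the largest absolute loading also tends to infinity.

*Proof of (c):* By (b), all columns are nonzero for large $n$. Each loading matrix then has a cosine between its two columns. If $\rho_n$ is the product of the three cosines, then

$$\|X^{(n)}\|^2=(s_n-t_n)^2+2s_nt_n(1+\rho_n).$$

The left side is bounded, both terms on the right are nonnegative, and $s_nt_n\to\infty$. Hence $\rho_n\to-1$. At any limit point the three cosines $\lambda_a,\lambda_b,\lambda_c$ therefore have product $-1$, so each is $\pm1$. Unit vectors with cosine $1$ are equal and those with cosine $-1$ are opposite. ∎

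## 4. SOME CONSEQUENCES FOR CONVERGENCE

The same formulas identify the limits of minimizing sequences. (For the general form of limits of two-factor arrays, see de Silva and Lim, 2008, Theorem 1.1.) For $Z\in U\otimes V\otimes W$, put

$$\sigma(Z)=\min\{\|Z(u,v)\|:\ u\in U,\ v\in V,\ \|u\|=\|v\|=1\}.$$

To *relabel* a solution is to reorder its factors, or to change the signs of columns in a way that preserves each triad, or both. Relabeling does not affect the fitted array.

> *Theorem 2:* For $X$ as in Theorem 1, $\inf Q=\sigma(X)^2$. If the fitted arrays of a minimizing sequence converge to $Y$, then $Y=X-u\otimes v\otimes X(u,v)$ for a pair $(u,v)$ attaining $\sigma(X)$. Moreover, every limit point of a column of $a_n'$ is then $\pm\bar u$, and every limit point of a column of $b_n'$ is $\pm\bar v$.
>
> *Corollary 2a:* Every such $X$ has a minimizing sequence whose fitted arrays converge. For fixed planes $U,V,W$, and for all such $X$ outside a set of volume 0 in the 8-dimensional space $U\otimes V\otimes W$, the fitted arrays of every minimizing sequence converge.
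>
> *Corollary 2b:* For every such $X$, the terms of a minimizing sequence can be relabeled so that $(a_n',b_n',c_n')$ converges if and only if the fitted arrays converge. The limit of $(a_n',b_n',c_n')$ then has the form in Theorem 1(c).

*Proof of Theorem 2:* As in Section 3, every two-factor array $Y$ satisfies $Y(u,v)=0$ for some unit $u\in U$, $v\in V$. By compactness, so does every limit $Y$ of such arrays. For this pair, (1) gives

$$\|X-Y\|\ge\|X(u,v)\|\ge\sigma(X).$$

Together with (4), this proves $\inf Q=\sigma(X)^2$. If $Y$ is the limit of the fitted arrays of a minimizing sequence, equality holds throughout, and (1) gives the stated form of $Y$.

Thus $Y$ is the sum of the last three terms of (2). By Theorem 1(a) it is not a sum of two triads. It follows that $p$ and $q$ are nonzero, and by (3) that they are parallel. Also $r$ is independent of $q$, since otherwise $Y$ would be the outer product of a matrix in $U\otimes V$ with $q$. Hence the $J\times K$ matrix

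$$\Big(\sum_i x_iY_{ijk}\Big)=v\otimes(x\cdot\bar u)\,q+\bar v\otimes\big((x\cdot u)\,p+(x\cdot\bar u)\,r\big)$$

has rank 2 whenever $x\cdot\bar u\ne0$.

Now let a column $e_n$ of $a_n'$ tend to $e$ along a subsequence, and take any $x\perp e$. Along that subsequence, the vectors $x-(x\cdot e_n)e_n$ tend to $x$, and each annihilates one triad of $X^{(n)}$. The displayed matrix is therefore a limit of matrices of rank at most 1, so it has rank at most 1, and $x\perp\bar u$. As this holds for all $x\perp e$, we get $e=\pm\bar u$. Interchanging the first two modes gives the statement for $b_n'$. ∎

*Proof of Corollary 2a:* The fitted arrays are bounded, so passing to a subsequence proves the first statement.

For the second we use the standard argument for almost-everywhere uniqueness of nearest points (compare Friedland and Ottaviani, 2014). Rademacher's theorem says that a Lipschitz function on a Euclidean space is differentiable outside a set of volume 0. It applies to $\sigma$, since (1) gives $|\sigma(Z)-\sigma(Z')|\le\|Z-Z'\|$.

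Suppose $\sigma$ is differentiable at $X$, and let $(u,v)$ attain $\sigma(X)$. The function $\|Z(u,v)\|^2-\sigma(Z)^2$ is nonnegative and vanishes at $Z=X$, so the gradient of $\sigma^2$ at $X$ equals $2\,u\otimes v\otimes X(u,v)$. This triad is therefore the same for all pairs attaining $\sigma(X)$. By Theorem 2, applied to subsequences, the bounded sequence $X^{(n)}$ has only one limit point. ∎

*Proof of Corollary 2b:* Suppose the fitted arrays converge. By Theorem 2, we can change signs so that both columns of $a_n'$ tend to $\bar u$ and both columns of $b_n'$ tend to $\bar v$, making the compensating changes in $c_n$. Theorem 2 with the modes permuted gives a unit vector $z$ such that every limit point of a column of $c_n'$ is $\pm z$. By Theorem 1(c), the only possible limit points of $c_n'$ are now $(z,-z)$ and $(-z,z)$. Put first the factor whose column in $c_n'$ has the larger inner product with $z$. Then $c_n'\to(z,-z)$.

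Conversely, suppose the relabeled $a_n'$ and $b_n'$ converge. By Theorem 2, every limit point of $X^{(n)}$ has the form $X-u\otimes v\otimes X(u,v)$, where $\bar u$ and $\bar v$ are, up to sign, columns of $\lim a_n'$ and $\lim b_n'$. This fixes $u$ and $v$ up to sign, so there is only one limit point. ∎

The exceptional set in Corollary 2a cannot be dropped. Identify $\mathbb R^2$ with $\mathbb C$, and let $X$ be the $2\times2\times2$ array for which $X(u,v)$ is the complex product $uv$. Its rank is at least 3, because $\|X(u,v)\|=1$ for all unit $u,v$, whereas a two-factor array has a vanishing fiber. Its rank is exactly 3, because the formula

$$(x+iy)(s+it)=(xs-yt)+i\big((x+y)(s+t)-xs-yt\big)$$

uses only three products. Theorem 2 gives $\inf Q=1$, the value found by ten Berge et al. (1988).

By the argument for (4), each array $X-u\otimes v\otimes uv$ with unit $u,v$ is the limit of the fitted arrays of some minimizing sequence. Interleaving two such sequences with nonparallel vectors $u$ gives a minimizing sequence whose fitted arrays do not converge. By Corollary 2b, no relabeling makes its rescaled loadings converge. On the other hand, all arrays near this $X$ have $\sigma>0$ and hence rank at least 3. So the arrays covered by Theorem 1 fill a positive volume in $U\otimes V\otimes W$, while the exceptions have volume 0.
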